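# Knowing Machines and the Disjunction Property

Claude

*Autonomous unpublished manuscript*

**Abstract.** Carlson proved that a truthful machine whose knowledge obeys S4 can know that it is a machine. Which other background logics would do? Let $L$ be a normal modal logic containing K4. Extend modal arithmetic, with propositional atoms, by the strong mechanistic thesis, by any recursively enumerable generic theory, and by all instances of $L$ obtained by substituting sentences. We prove that the resulting theory is conservative over $L$. If $L$ is recursively enumerable, then the theory is true, with knowledge read as provability in that same theory, exactly when $L$ has the modal disjunction property. When instances with free variables must also be known, we prove that Carlson's theorem holds over Grzegorczyk's logic Grz. In that setting, a cofinal subframe logic containing S4 is compatible with mechanism exactly when it is contained in Grz.

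## 1 Introduction

Formal discussions of mechanism usually fix a theory of knowledge, add a statement to the effect that the knower is a machine, and ask whether anything goes wrong. Reinhardt [14] showed that a knower obeying Epistemic Arithmetic cannot know which machine it is. He conjectured that it can nevertheless know that it is some machine, and Carlson [5] proved the conjecture. Carlson's theory is more than consistent. It is true when "known" is interpreted as "provable in this theory."

The modal background of that result is S4. Alexander and Pedersen [3] argue that consistency results should not rest on one conventional choice of background. They develop generic and closed generic theories for this purpose, and they name a generalization of Carlson's theorem as their goal. This paper determines the transitive, recursively enumerable (r.e.) logics over which the theorem holds. The results are as follows.

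1. Add to modal arithmetic the knowledge that one is a machine, any r.e. generic theory, and the sentential instances of a normal logic $L\supseteq\mathsf{K4}$. The result is conservative over $L$. For r.e. $L$, it is true in Carlson's sense **if and only if $L$ has the disjunction property** (Theorem 14).
2. Consequently, the r.e. transitive logics of knowing machines are exactly those with the disjunction property. Each is the logic of a machine that knows it is a machine (Theorem 19).
3. If instances with free variables must be known too, the theorem holds over $\mathsf{Grz}$ (Theorem 17). This is optimal among cofinal subframe logics containing $\mathsf{S4}$ (Theorem 20).

Genericity cannot be replaced by closed genericity in these results (Proposition 21).

The closest earlier work is Alexander's. In [1] he treats backgrounds satisfying a stronger condition than genericity, one that the distribution axiom fails. In [2] he extends Carlson's ordinal stratification to families of theories. Our proofs use no stratification. They use a form of the slash of Kleene [11], which Shapiro [15] adapted to Epistemic Arithmetic, and Ghilardi's characterization of projective formulas [9], in Jeřábek's version with parameters [10].

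Extension properties of propositional theories arising from arithmetic were studied in the intuitionistic setting by de Jongh and Visser [7]. For disjunction properties of modal arithmetics, see [8, 13]. A strong disjunction property plays a comparable role in Shavrukov's embedding theorem for provability algebras [16]. The logic $\mathsf{Grz}$ is familiar as the logic of "true and provable in PA" [4], but that interpretation does not make mechanism known.

Section 2 fixes notation, and Section 3 recalls the mechanistic thesis. Section 4 develops the facts we need about generic theories. Sections 5 and 6 contain the positive and negative results, and Section 7 discusses what remains open. The longer proofs are in Appendix A.

## 2 Preliminaries

**Definition 1.** Our language is that of first-order arithmetic, with logical symbols $\bot,\to,\forall,=$, extended by propositional atoms $p_0,p_1,\dots$ and a unary operator $\mathrm K$. The free variables of $\mathrm K\varphi$ are those of $\varphi$. Alphabetic variants are identified. A *theory* is a set of sentences.

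We write $T\vdash\varphi$ if $\varphi$ is derivable from $T$ and Robinson arithmetic in classical first-order logic with equality. Instantiation and Leibniz's law apply inside the scope of $\mathrm K$, as in [15]. There is no inference rule for $\mathrm K$. The set of sentences derivable from $T$ is $\mathrm{Cn}(T)$. A theory is *complete* if it is maximal consistent, and *closed* if it contains $\mathrm K\varphi$ whenever it contains $\varphi$.

The *depth* of a formula is the maximal nesting of $\mathrm K$ in it. We write $X{\restriction}j$ for the set of members of $X$ of depth less than $j$.

**Definition 2.** Let $X$ be a theory and $S$ a set of atoms. The model $\mathscr N_{X,S}$ evaluates sentences as follows:

- closed equations and Boolean connectives have their standard meanings;
- an atom is true iff it belongs to $S$;
- $\forall x\,\varphi(x)$ is true iff $\varphi(\bar n)$ is true for every $n\in\mathbb N$;
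- $\mathrm K\varphi$ is true iff $\varphi\in X$.

Put $\mathscr M_{T,S}=\mathscr N_{\mathrm{Cn}(T),S}$.

The truth in $\mathscr N_{X,S}$ of a sentence of depth at most $j$ depends only on $S$ and $X{\restriction}j$. The sentences true in $\mathscr M_{T,S}$ form a complete theory. The usual soundness proof applies because closed terms of equal value are provably equal, and hence interchangeable under $\mathrm K$.

**Definition 3.** Each of the following schemas consists of the universal closures of the indicated formulas.

- $\mathbf V$: $\mathrm K\varphi$, where $\vdash\varphi$.
- $\mathbf K$: $\mathrm K(\varphi\to\psi)\to(\mathrm K\varphi\to\mathrm K\psi)$.
- $\mathbf{KK}$: $\mathrm K\varphi\to\mathrm{KK}\varphi$.
- $\mathbf T$: $\mathrm K\varphi\to\varphi$.
- $\mathbf{Grz}$: $\mathrm K(\mathrm K(\varphi\to\mathrm K\varphi)\to\varphi)\to\varphi$.
- $\mathbf{Ind}$: induction for all formulas.

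Let $[X]$ be the set of sentences derivable from the smallest closed theory containing $X\cup\mathbf V\cup\mathbf K\cup\mathbf{KK}\cup\mathbf{Ind}$. A theory $T$ is *normal* if $T=[T]$.

**Lemma 4.**

1. If $[X]\vdash\varphi$, where $\varphi$ may have free variables, then $[X]\vdash\mathrm K\varphi$. In particular, $[X]$ is closed and normal.
2. $[\emptyset]\vdash\varphi\to\mathrm K\varphi$ for every arithmetical $\Sigma_1$ formula $\varphi$.

*Proof.* Both facts are standard. For (1), suppose first that $\varphi$ is a sentence. There are $\varphi_1,\dots,\varphi_n$ in the closed generating theory with $\vdash\varphi_1\to\dots\to\varphi_n\to\varphi$, and $\mathbf V$ and $\mathbf K$ yield $\mathrm K\varphi$. In general, apply this to the universal closure $\varphi'$ of $\varphi$, and then apply $\mathbf V$ and $\mathbf K$ to $\varphi'\to\varphi$.

For (2), Leibniz's law and $\mathbf V$ give $t=u\to\mathrm K(t=u)$. The claim follows for formulas $\exists\vec y\,(t=u)$. By the MRDP theorem, PA proves every $\Sigma_1$ formula equivalent to one of these, and by (1) the equivalence is known. ∎

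Thus the normal theories are the closed, deductively closed theories containing $\mathbf V\cup\mathbf K\cup\mathbf{KK}\cup\mathbf{Ind}$. They include the inconsistent theory and are closed under intersection.

**Definition 5.** A *propositional formula* is one built from atoms by $\bot,\to,\mathrm K$. A *transitive logic* is a normal propositional modal logic $L\supseteq\mathsf{K4}$. It has the *disjunction property* if it is consistent and, for all $n\ge1$,
$$\mathrm KA_1\vee\dots\vee\mathrm KA_n\in L\quad\Longrightarrow\quad A_i\in L\text{ for some }i.$$
Let $L^{s}$ be the set of instances of members of $L$ obtained by substituting sentences for atoms. Let $L^{\forall}$ be the set of universal closures of instances obtained by substituting arbitrary formulas.

The logics $\mathsf{K4}$, $\mathsf{KD4}$, $\mathsf{GL}$, $\mathsf{S4}$, $\mathsf{S4.1}$ and $\mathsf{Grz}$ have the disjunction property. So do many less familiar ones, such as the least modal companion of the Kreisel–Putnam logic. The logics $\mathsf{KD45}$, $\mathsf{S4.2}$ and $\mathsf{S5}$ lack it. See [6] for these and other standard facts of modal logic.

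Call a sentence a *letter* if it is an atom, an equation, or of the form $\forall x\,\varphi$. Every sentence is built uniquely from letters by $\bot,\to,\mathrm K$. When we speak of *subformulas* and *substitutions* below, we use this propositional reading and do not look inside letters. On this reading $L^s$ is simply the logic $L$, written with letters as its propositional symbols.

## 3 A Formalization of the Mechanistic Thesis

**Definition 6.** The schema $\mathbf M$ consists of the universal closures of
$$\exists e\,\forall x\,(\mathrm K\varphi\leftrightarrow x\in W_e),\qquad e\text{ not free in }\varphi,$$
where $W_e$ is the $e$th r.e. set. A theory $T$ is *true* if $\mathscr M_{T,S}\models T$ for every $S$. A *knowing machine* is a normal r.e. theory $T$ such that $\mathscr M_{T,S}\models T$ for some $S$.

A normal theory containing $\mathbf M$ also contains $\mathrm K\mu$ for each $\mu\in\mathbf M$. These sentences make up Reinhardt's strong mechanistic thesis.

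Mechanism and factivity together imply ignorance. If $W_e=\{x:\mathrm K(x\notin W_x)\}$, then $\mathbf T$ gives $e\notin W_e$. Hence
$$\mathbf M\cup\mathbf T\vdash\exists x\,\bigl(x\notin W_x\wedge\neg\mathrm K(x\notin W_x)\bigr).\tag{1}$$
This is the argument that prevents the knower from knowing its own index. It does not prevent it from knowing that an index exists.

**Theorem 7** (Carlson [5], in the present notation). The theory $[\mathbf M\cup\mathbf T]$ is true.

We shall not use Theorem 7. It will follow from Theorem 14, which concerns the following theories.

**Definition 8.** For a transitive logic $L$ and a theory $H$, let
$$\mathrm{EA}(L,H)=\begin{cases}[H\cup\mathbf M\cup L^s\cup\mathbf T]&\text{if }L\supseteq\mathsf{S4},\\ [H\cup\mathbf M\cup L^s]&\text{otherwise.}\end{cases}$$

Induction, mechanism and the axioms of $\mathsf{K4}$ or $\mathsf{S4}$ thus keep their free variables. The further principles of $L$ are assumed for all sentences, including those that quantify into the scope of $\mathrm K$. Carlson's theory is $\mathrm{EA}(\mathsf{S4},\emptyset)$.

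## 4 Generic Theories and Their Projections

The next definition is the r.e. version [1] of the genericity studied in [3], adapted to our language and derivability relation.

**Definition 9.** A theory $H$ is *generic* if it is r.e. and $\mathscr M_{T,S}\models H$ for every r.e. theory $T\supseteq H$ and every $S$.

Finite unions of generic theories are generic. The schemas $\mathbf V$, $\mathbf K$, $\mathbf{Ind}$ and $\mathbf M$ hold in $\mathscr M_{T,S}$ for every r.e. $T$, so they are generic. So is any r.e. set of arithmetical truths.

**Convention.** In Sections 4 and 5, and in the proofs belonging to them, $H$ is a generic theory containing $\mathbf V\cup\mathbf K\cup\mathbf{Ind}\cup\mathbf M$. This loses no generality, since adding these schemas preserves genericity and does not change the theories in our main results.

If $T\supseteq H$ is normal and r.e., then
$$\mathscr M_{T,S}\models[H].\tag{2}$$
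Indeed, $H$ holds by genericity, $\mathbf{KK}$ holds because $T$ is closed, and $\mathrm K\varphi$ holds for every $\varphi\in T$.

Genericity says nothing about factivity. The following theorem shows that factivity can nonetheless be imposed.

**Theorem 10** (Realization). Let $T\supseteq H$ be normal, though not necessarily consistent or r.e. Let $S_1,\dots,S_m$ be sets of atoms, with $m\ge1$. There are complete theories $V^1,\dots,V^m$ such that, for each $i$:

1. the atoms in $V^i$ are those in $S_i$;
2. $H\cup\mathbf T\cup\mathbf{KK}\subseteq V^i$;
3. for every sentence $\varphi$, we have $\mathrm K\varphi\in V^i$ iff $\varphi\in T\cap V^1\cap\dots\cap V^m$.

By clauses 2 and 3, the theory $T\cap V^1\cap\dots\cap V^m$ is normal. Therefore
$$X\subseteq T\cap V^1\cap\dots\cap V^m\quad\Longrightarrow\quad[X]\subseteq V^i.\tag{3}$$

Call a complete theory $V$ a *slash* of $T$ if it satisfies clauses 2 and 3 with $m=1$, and contains $\mathbf{Grz}$ if $T$ does. Implication (3) holds for every slash.

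**Lemma 11** (Truth criterion). Let $T\supseteq H$ be normal and r.e. If every slash of $T$ contains $T$, then $T$ is true.

Theorem 10 and Lemma 11 come from a single construction, given in Appendix A.

We now recall the result on projective formulas that we need. Divide the propositional symbols into *parameters* and *variables*, and let $B$ be $\mathsf{K4}$ or $\mathsf{S4}$. A formula $\pi$ has the *extension property* over $B$ if the following holds. Whenever $\pi$ is true outside the root cluster of a finite rooted $B$-model, it can be made true everywhere by changing the values of variables in the root cluster.

**Theorem 12** (Ghilardi [9]; with parameters, Jeřábek [10, Theorem 3.2]). Suppose $\pi$ has the extension property over $B$. Then there is a substitution $\sigma$, fixing the parameters, such that $\sigma\pi$ is a theorem of $B$ and every formula $\sigma\varphi\leftrightarrow\varphi$ is derivable from $\pi$ and the theorems of $B$ by modus ponens and necessitation.

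We take the atoms as parameters and all other letters as variables. Put $\Gamma_{\mathsf{K4}}=[H]$ and $\Gamma_{\mathsf{S4}}=[H\cup\mathbf T]$. Note that $B^s\subseteq\Gamma_B$.

**Theorem 13** (Projection). Let $B$ be $\mathsf{K4}$ or $\mathsf{S4}$, and let $\gamma\in\Gamma_B$. There is a substitution $\sigma$, fixing the atoms, such that $\sigma\gamma\in B^s$ and $(\sigma\varphi\leftrightarrow\varphi)\in\Gamma_B$ for every sentence $\varphi$.

*Proof.* Write $\Gamma=\Gamma_B$, and let $\Phi$ be the set of subformulas of $\gamma$. Call $D\subseteq\Phi$ *attainable* if $D=T\cap\Phi$ for some normal $T\supseteq\Gamma$. The attainable sets include $\Phi$, are closed under intersection, and all contain $\gamma$. If $D$ is attainable, then $[\Gamma\cup D]$ is an r.e. witness.

Write $\mathrm K^+\psi$ for $\psi\wedge\mathrm K\psi$, and put
$$\pi=\bigvee_{D\text{ attainable}}\Bigl(\bigwedge_{\psi\in D}\mathrm K^+\psi\ \wedge\bigwedge_{\psi\in\Phi\setminus D}\neg\mathrm K^+\psi\Bigr).$$
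Then $\pi\to\gamma$ is a tautology. For every complete $V\supseteq\Gamma$, the set $\{\psi:\mathrm K^+\psi\in V\}$ is a normal extension of $\Gamma$, so $\pi\in V$. Hence $\pi\in\Gamma$.

We check that $\pi$ has the extension property. Take a finite rooted $B$-model in which $\pi$ holds outside the root cluster $C=\{w_1,\dots,w_m\}$. Let $S_i$ be the set of atoms true at $w_i$, and let $D$ be the set of members of $\Phi$ true everywhere outside $C$. The complement of $C$ is upward closed, so
$$D=\Phi\cap\bigcap_{y\notin C}\{\psi:y\models\mathrm K^+\psi\}.$$
Thus $D$ is attainable. Put $T=[\Gamma\cup D]$, so that $T\cap\Phi=D$.

*Case 1: the points of $C$ are reflexive.* Take $V^1,\dots,V^m$ from Theorem 10. Each contains $\Gamma$, by (3).

*Case 2: $C$ is a single irreflexive point.* Then $B=\mathsf{K4}$. Let $V^1$ be the theory of $\mathscr M_{T,S_1}$. It contains $\Gamma$, by (2).

In either case, make a variable true at $w_i$ iff it belongs to $V^i$. By induction on $\psi\in\Phi$, both $\psi$ and $\mathrm K\psi$ hold at $w_i$ exactly when they belong to $V^i$. In Case 1, the modal step is that $w_i\models\mathrm K\psi$ iff $\psi\in D$ and $\psi$ holds throughout $C$, which matches clause 3. In Case 2, it is that $w_1\models\mathrm K\psi$ iff $\psi\in D$. Now $\pi$ is a Boolean combination of these formulas and belongs to each $V^i$. So $\pi$ holds throughout $C$, and the points outside $C$ are unaffected.

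Take $\sigma$ from Theorem 12. Then $\sigma\gamma\in B^s$. The equivalences $\sigma\varphi\leftrightarrow\varphi$ lie in $\Gamma$ because $\Gamma$ contains $\pi$ and $B^s$ and is closed under both rules. ∎

## 5 Two Generalizations of Carlson's Theorem

Theorem 13 does not mention $L$. It therefore allows us to treat all background logics at once, without assuming that they are decidable, finitely axiomatizable or Kripke complete.

**Theorem 14.** Let $H$ be generic and let $L$ be a transitive logic.

1. A propositional formula belongs to $\mathrm{EA}(L,H)$ iff it belongs to $L$. In particular, $\mathrm{EA}(L,H)$ is consistent whenever $L$ is.
2. If $L$ is r.e., the following are equivalent:
   - (a) $L$ has the disjunction property;
   - (b) $\mathrm{EA}(L,H)$ is true;
   - (c) $\mathrm{EA}(L,H)$ is a knowing machine.

Fix $L$ and $H$, and write $T=\mathrm{EA}(L,H)$. Let $B=\mathsf{S4}$ if $L\supseteq\mathsf{S4}$, and $B=\mathsf{K4}$ otherwise. Put $\Gamma=\Gamma_B$. Since $\Gamma$ and $L^s$ are closed, $T=\mathrm{Cn}(\Gamma\cup L^s)$.

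*Proof of part 1.* We prove the following stronger statement.

> $(*)$ For each finite $D\subseteq T$ there is a substitution $\sigma$, fixing the atoms, such that $\sigma D\subseteq L^s$ and $(\sigma\varphi\leftrightarrow\varphi)\in T$ for all sentences $\varphi$.

By the deduction theorem, there is $\lambda\in L^s$ such that $\gamma=(\lambda\to\bigwedge D)$ belongs to $\Gamma$. Apply Theorem 13 to $\gamma$. Both $\sigma\gamma$ and $\sigma\lambda$ belong to $L^s$, so $\sigma D\subseteq L^s$. This proves $(*)$.

If a propositional formula $A$ belongs to $T$, then $(*)$ gives $A=\sigma A\in L^s$, so $A\in L$. The converse is immediate. ∎

For part 2 we need a lemma. An assignment $v$ of truth values to the letters has two natural extensions to all sentences. Both respect the Boolean connectives, and they treat $\mathrm K$ as follows:
$$v^\bullet(\mathrm K\varphi)=1\iff\varphi\in T,\qquad\quad v^\circ(\mathrm K\varphi)=1\iff\varphi\in T\text{ and }v^\circ(\varphi)=1.$$

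**Lemma 15.** If $L$ has the disjunction property, then either every $v^\bullet$ satisfies $L^s$, or every $v^\circ$ satisfies $L^s$.

*Proof.* Suppose instead that $u^\bullet(\alpha)=0$ and $v^\circ(\beta)=0$, where $\alpha,\beta\in L^s$. Let $\Phi$ be the set of subformulas of $\alpha$ and $\beta$, let $D=\Phi\cap T$, and take $\sigma$ from $(*)$. For $\psi\in\Phi$ we then have $\sigma\psi\in L^s$ iff $\psi\in D$.

Choose an atom $r$ not occurring in $\sigma\Phi$. For $\psi\in\Phi\setminus D$, the sentence $\mathrm Kr\to\sigma\psi$ is not in $L^s$, as one sees by substituting $\top$ for $r$. Nor is $r$ in $L^s$. By the disjunction property,
$$\nu=\neg\mathrm Kr\ \wedge\bigwedge_{\psi\in\Phi\setminus D}\neg\mathrm K(\mathrm Kr\to\sigma\psi)$$
is consistent in the propositional logic $L^s$.

Let $N$ be the nonempty set of points satisfying $\nu$ in the canonical model of $L^s$. By transitivity, the complement of $N$ is upward closed. For each $\psi\in\Phi\setminus D$, each point of $N$ sees a point satisfying $\mathrm Kr\wedge\neg\sigma\psi$, and such a point lies outside $N$.

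For an assignment $w$, define a substitution on all letters by
$$\tau_wq=(\nu\wedge w(q))\vee(\neg\nu\wedge\sigma q),$$
reading $w(q)$ as $\top$ or $\bot$. Outside $N$, the sentences $\tau_w\psi$ and $\sigma\psi$ agree. Consequently:

- if $\psi\in D$, then $\tau_w\psi$ holds everywhere outside $N$;
- if $\psi\in\Phi\setminus D$, then $\mathrm K\tau_w\psi$ fails everywhere in $N$.

*Case 1: some $x\in N$ sees no point of $N$.* For $\psi\in\Phi$ we have $x\models\mathrm K\tau_u\psi$ iff $\psi\in D$. Hence $\tau_u\psi$ has the value $u^\bullet(\psi)$ at $x$ for all $\psi\in\Phi$. So $\tau_u\alpha$ fails at $x$.

*Case 2: every point of $N$ sees a point of $N$.* By induction on $\psi\in\Phi$, the sentence $\tau_v\psi$ has the value $v^\circ(\psi)$ throughout $N$. For the modal step, the two observations show that $\mathrm K\tau_v\psi$ holds at a point of $N$ iff $\psi\in D$ and $v^\circ(\psi)=1$. So $\tau_v\beta$ fails in $N$.

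Both cases are impossible, since $\tau_u\alpha,\tau_v\beta\in L^s$. ∎

*Proof of part 2 of Theorem 14.* The theory $T$ is normal and r.e., so (b) implies (c).

Assume (c), with $\mathscr M_{T,S}\models T$. Then $L$ is consistent. If $\mathrm KA_1\vee\dots\vee\mathrm KA_n\in L$, some $\mathrm KA_i$ holds in $\mathscr M_{T,S}$. Thus $A_i\in T$, and $A_i\in L$ by part 1. This proves (a).

Assume (a), and apply Lemma 15.

*Case 1: every $v^\bullet$ satisfies $L^s$.* Truth in $\mathscr M_{T,S}$ is an assignment of this form, so $\mathscr M_{T,S}\models L^s$. If $B=\mathsf{K4}$, then (2) gives $\mathscr M_{T,S}\models T$. If $B=\mathsf{S4}$, then $L^s$ contains every sentence $\mathrm K\varphi\to\varphi$, and again $\mathscr M_{T,S}\models T$.

*Case 2: every $v^\circ$ satisfies $L^s$.* Membership in a slash $V$ of $T$ is an assignment of this form, so $L^s\subseteq V$. Also $\Gamma\subseteq V$, by (3). Hence $T\subseteq V$, and Lemma 11 shows that $T$ is true. ∎

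Taking $L=\mathsf{S4}$ gives Carlson's theorem over an arbitrary generic theory. At the other extreme, take the logic axiomatized by $p_0\leftrightarrow\mathrm Kp_0$.

**Corollary 16.** Carlson's theory is consistent with the set of all sentences $\varphi\to\mathrm K\varphi$.

So although that theory proves (1), it cannot prove of any finite list of sentences that one of them is an unknown truth.

When $\mathrm{EA}(L,H)$ is true, $L^\forall$ holds in its model, since all numerical instances of $L$ do. Our second theorem gives a case beyond $\mathsf{S4}$ in which these universal closures can also be known.

**Theorem 17.** For every generic $H$, the theory $[H\cup\mathbf M\cup\mathsf{Grz}^{\forall}]$ is true.

*Proof.* By Lemma 4 and our convention on $H$, this theory is $[H\cup\mathbf T\cup\mathbf{Grz}]$. Every slash of it contains $H\cup\mathbf T\cup\mathbf{Grz}$, and hence contains the whole theory by (3). Apply Lemma 11. ∎

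## 6 Negative Results about Backgrounds

Could a differently constructed machine have a logic without the disjunction property? Could $\mathsf{S4.2}$ or $\mathsf{S5}$ replace $\mathsf{Grz}$ in Theorem 17? Could $H$ be merely closed generic? We rule out all three possibilities.

The first two arguments use a diagonalization in the style of Kripke [12]. Let $\mathrm{out}_i(e)$ be the $\Sigma_1$ formula saying that program $e$, on input $0$, halts with output $i$. For distinct $i$, these formulas are provably exclusive.

**Lemma 18.** For formulas $\theta_1,\dots,\theta_m$ in which $e$ is not free,
$$[\emptyset]\cup\mathbf M\ \vdash\ \bigwedge_i\neg\mathrm K\neg\theta_i\ \to\ \exists e\bigwedge_i\neg\mathrm K\neg(\theta_i\wedge\mathrm{out}_i(e)).$$

*Proof.* Reason in the theory, assuming the antecedent. By $\mathbf M$, choose $a_i$ with
$$W_{a_i}=\{e:\mathrm K\neg(\theta_i\wedge\mathrm{out}_i(e))\}.$$
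By the recursion theorem, there is a program $e$ that enumerates these sets in parallel and outputs the first $i$ for which it finds $e\in W_{a_i}$. If it outputs $i$, then $\mathrm K\,\mathrm{out}_i(e)$ holds by Lemma 4. Together with $e\in W_{a_i}$ this gives $\mathrm K\neg\theta_i$, a contradiction. So $e$ lies in none of the sets. ∎

The *logic* $\mathrm{Log}(T)$ of a normal theory $T$ consists of the propositional formulas all of whose sentential instances belong to $T$. It is a transitive logic.

**Theorem 19.** The logic of every knowing machine has the disjunction property. Conversely, every r.e. transitive logic with the disjunction property is the logic of a knowing machine containing $\mathbf M$.

*Proof.* The second assertion follows from Theorem 14. For the first, let $T$ be a knowing machine with $\mathscr M_{T,S}\models T$. Its logic is consistent. Suppose $A_1,\dots,A_n\notin\mathrm{Log}(T)$, and choose substitutions $f_i$ of sentences for atoms with $f_iA_i\notin T$.

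The model $\mathscr M_{T,S}$ satisfies $[\emptyset]\cup\mathbf M$. By Lemma 18 there is a number $e$ such that $(\rho_i\to f_iA_i)\notin T$ for all $i$, where $\rho_i=\mathrm{out}_i(\bar e)$. Put
$$fp=\bigvee_i(\rho_i\wedge f_ip).$$
The theory $T$ proves that the $\rho_i$ are exclusive and that $\rho_i\to\mathrm K\rho_i$. Induction on $A$ therefore gives $T\vdash\rho_i\to(fA\leftrightarrow f_iA)$. It follows that no $fA_i$ belongs to $T$. So $f(\bigvee_i\mathrm KA_i)$ is false in $\mathscr M_{T,S}$, and $\bigvee_i\mathrm KA_i\notin\mathrm{Log}(T)$. ∎

A logic $L\supseteq\mathsf{S4}$ is a *cofinal subframe logic* [17] if its general frames are closed under restriction to admissible sets $X$ such that every point sees a point of $X$. Examples are $\mathsf{S4}$, $\mathsf{S4.1}$, $\mathsf{S4.2}$, $\mathsf{S4.3}$, $\mathsf{S5}$ and $\mathsf{Grz}$.

**Theorem 20.** For a cofinal subframe logic $L\supseteq\mathsf{S4}$, the following are equivalent:

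- (a) $L\subseteq\mathsf{Grz}$;
- (b) some knowing machine contains $L^\forall\cup\mathbf M$;
- (c) $[L^\forall]\cup\mathbf M$ is consistent.

The proof is in Appendix A. In (c), mechanism is not assumed to be known. For these logics, then, a knower that can consistently be a machine can also know that it is one.

Finally, call an r.e. theory *closed generic* if it satisfies Definition 9 with $T$ restricted to closed r.e. theories.

**Proposition 21.** For every sentence $\psi$, including $\bot$, there is a closed generic theory $G$ with $\psi\in\mathrm{EA}(\mathsf{S4},G)$.

*Proof.* Let $G$ consist of $\mathbf V$, $\mathbf K$ and the instance $\mathrm K(\mathrm K\psi\to\psi)\to\mathrm K\psi$ of Löb's axiom. Suppose that $T\supseteq G$ is closed and proves $\mathrm K\psi\to\psi$. As in Lemma 4, $T$ proves $\mathrm K(\mathrm K\psi\to\psi)$. It therefore proves $\mathrm K\psi$, and then $\psi$. This shows that $G$ is closed generic.

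The theory $\mathrm{EA}(\mathsf{S4},G)$ is itself closed, contains $G$, and proves $\mathrm K\psi\to\psi$. So it proves $\psi$. ∎

## 7 Discussion

For transitive logics instantiated by sentences, consistency places no constraint on the background of the mechanistic thesis beyond consistency of the logic itself. The existence of an actual machine with a given r.e. logic imposes exactly one constraint, the disjunction property. Once that is met, the machine may also know that it is a machine, along with any other generic theory. Genericity thus supports the kind of generalization sought in [3], whereas closed genericity alone does not.

Three questions remain. We have classified the free-variable case only for cofinal subframe logics containing $\mathsf{S4}$. We have not treated non-transitive logics, to which Theorem 12 does not apply. And our conservativity argument uses the propositional atoms, so it does not determine the exact logic of the atom-free part of $\mathrm{EA}(L,H)$.

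## A Proofs

The difficulty in Theorem 10 is that removing the false sentences from a theory may destroy recursive enumerability, and genericity then no longer applies. We restore recursive enumerability one depth at a time, and pass to limits.

A *rule* is a pair $(F,\varphi)$ consisting of a finite theory and a sentence. A theory $X$ *obeys* a set $R$ of rules if $F\subseteq X$ implies $\varphi\in X$ for every $(F,\varphi)\in R$. Let $R(X)$ be the least superset of $X$ that obeys $R$. A *$j$-system* is an r.e. set of rules involving only sentences of depth less than $j$.

**Lemma 22.** One can assign to every theory $X$ a sequence of subsets $X^{(0)},X^{(1)},\dots$ of $X$ so that, for all $j$:

1. $X^{(k)}{\restriction}j$ is r.e. and depends only on $k$ and $X{\restriction}j$;
2. if $X{\restriction}j$ is r.e., then $X^{(k)}{\restriction}j=X{\restriction}j$ for all $k$;
3. if $X$ obeys a $j$-system $R$, then $X^{(k)}$ obeys $R$ for all sufficiently large $k$.

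*Proof.* By recursion on $j$ we define sets $A^k_j\subseteq X{\restriction}j$ with $A^k_{j+1}{\restriction}j=A^k_j$, and we put $X^{(k)}=\bigcup_jA^k_j$. The construction need not be effective. Start with $A^k_0=\emptyset$.

If $X{\restriction}(j+1)$ is r.e., put $A^k_{j+1}=X{\restriction}(j+1)$. This agrees with the previous stage, because $X{\restriction}j$ is then r.e. as well.

Otherwise, let $R_n$ be the union of those $(j+1)$-systems with r.e. index below $n$ that $X$ obeys. Thus $R_0=\emptyset$, and each $R_n$ is a $(j+1)$-system obeyed by $X$. Let $n(k)$ be the largest $n\le k$ such that
$$R_n(A^k_j){\restriction}j=A^k_j,$$
and put $A^k_{j+1}=R_{n(k)}(A^k_j)$. This is an r.e. subset of $X{\restriction}(j+1)$, determined by $k$ and $X{\restriction}(j+1)$.

To verify clause 3 in this case, fix $n$. Let $R'$ consist of the rules $(F,\varphi)$ that involve only sentences of depth less than $j$ and satisfy $\varphi\in R_n(F)$. This is a $j$-system obeyed by $X$. By induction, $A^k_j$ obeys $R'$ for all large $k$. Since rules have finitely many premises, $R_n(A^k_j){\restriction}j=A^k_j$ for those $k$. So eventually $n(k)\ge n$, and $A^k_{j+1}$ obeys $R_n$. ∎

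Fix a nonprincipal ultrafilter $\mathcal U$ on $\mathbb N$, and write
$$\lim_kX_k=\{\varphi:\{k:\varphi\in X_k\}\in\mathcal U\}.$$
Limits commute with finite intersections. If $X_k$ obeys a set of rules for all large $k$, so does the limit. Applying clause 3 of Lemma 22 to single rules $(\emptyset,\varphi)$ gives $\lim_kX^{(k)}=X$.

### Proof of Theorem 10

Let $s$ range over finite sequences of natural numbers. Write $|s|$ for the length of $s$, and $sk$ for its extension by $k$. We define theories $T_s$, $E_s$ and $V^i_s$ such that
$$T_\emptyset=T,\qquad E_s=T_s\cap V^1_s\cap\dots\cap V^m_s,\qquad T_{sk}=E_s^{(k)},$$
and, for a sentence $\varphi$ of depth $j$,
$$\varphi\in V^i_s\iff\begin{cases}\mathscr N_{E_s,S_i}\models\varphi&\text{if }|s|\ge j,\\ \varphi\in\lim_kV^i_{sk}&\text{if }|s|<j.\end{cases}$$

These conditions form a recursion on depth. Suppose that membership has been settled for sentences of depth less than $j$, for all $s$. The first case then settles membership of depth-$j$ sentences in $V^i_s$ when $|s|\ge j$. The second settles it for $|s|=j-1,\dots,0$ in turn. Finally, their membership in $T_s$ and $E_s$ is settled by upward recursion on $|s|$, using clause 1 of Lemma 22.

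**Claim 1.** If $|s|\ge j$, then $E_s{\restriction}j$ is r.e. and $E_{sk}{\restriction}j=E_s{\restriction}j$ for every $k$.

This is trivial for $j=0$. Assume it for $j$, and let $|s|\ge j$. Then $V^i_{sk}$ and $V^i_s$ agree on sentences of depth at most $j$. Since $T_{sk}\subseteq E_s\subseteq V^i_s$ for every $i$, we get
$$E_{sk}{\restriction}(j+1)=E_s^{(k)}{\restriction}(j+1).$$
The right side is r.e. So $E_t{\restriction}(j+1)$ is r.e. whenever $|t|\ge j+1$. For $|s|\ge j+1$, the same equation and clause 2 of Lemma 22 give the required equality.

**Claim 2.** For all $s$ and $i$, the theory $V^i_s$ contains exactly one of $\varphi$ and $\neg\varphi$ for each sentence $\varphi$, its atoms are those in $S_i$, and
$$\mathrm K\varphi\in V^i_s\iff\varphi\in E_s.$$

By the definition and Claim 1, $V^i_s=\lim_kV^i_{sk}$. Hence
$$\lim_kE_{sk}=\lim_kE_s^{(k)}\cap\bigcap_i\lim_kV^i_{sk}=E_s.$$
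Each assertion of the claim holds by definition when $|s|$ is at least the depth of the sentences concerned. The two limit equations carry it down to shorter sequences.

Call a theory *$j$-regular* if it obeys the following rules, restricted to sentences of depth less than $j$:

- (R1) $(F,\varphi)$, whenever $H\cup F\vdash\varphi$;
- (R2) $(\{\varphi\},\mathrm K\varphi)$;
- (R3) $(\{\mathrm K(\varphi\to\mathrm K\varphi)\to\varphi\},\varphi)$.

We include (R3) only when $m=1$ and $\mathbf{Grz}\subseteq T$, which we call the *Grz case*. These rules form a $j$-system, since $H$ is r.e. The theory $T$ is $j$-regular for every $j$.

**Claim 3.** For all $j$ and $s$, if $T_s$ is $j$-regular, then:

- (a) $E_s$ is $j$-regular;
- (b) each $V^i_s$ obeys (R1) on sentences of depth at most $j$;
- (c) each $V^i_s$ contains the members of $\mathbf T\cup\mathbf{KK}$ of depth at most $j$, and in the Grz case also those of $\mathbf{Grz}$.

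Assertion (a) is trivial for $j=0$. We show that (a) for $j$ implies (b) and (c) for $j$, and that (b) for $j$ implies (a) for $j+1$. Each step is carried out for all $s$ at once.

Assume (a) for $j$, and let $T_s$ be $j$-regular. Suppose first that $|s|\ge j$. The theory $U=H\cup(E_s{\restriction}j)$ is r.e. by Claim 1, and $\mathrm{Cn}(U){\restriction}j=E_s{\restriction}j$ by (a). So on sentences of depth at most $j$, membership in $V^i_s$ coincides with truth in $\mathscr M_{U,S_i}$. That model satisfies $H$ by genericity, which gives (b).

For (c), it suffices to check numerical instances in $\mathscr N_{E_s,S_i}$. Those of $\mathbf T$ hold because $E_s\subseteq V^i_s$. Those of $\mathbf{KK}$ hold by (R2). In the Grz case, those of $\mathbf{Grz}$ hold by (R3) and $E_s\subseteq V^i_s$.

If $|s|<j$, then (a) and Lemma 22 show that $T_{sk}$ is $j$-regular for all large $k$. So (b) and (c) follow by downward induction on $|s|$, taking limits.

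Now assume (b) for $j$, and let $T_s$ be $(j+1)$-regular. It is also $j$-regular. Thus $T_s$ and all the $V^i_s$ obey (R1) on sentences of depth at most $j$, and so does their intersection $E_s$.

For (R2), let $\varphi\in E_s$, with $\mathrm K\varphi$ of depth at most $j$. Then $\mathrm K\varphi$ belongs to $T_s$ by regularity, and to each $V^i_s$ by Claim 2.

For (R3), in the Grz case, suppose that $\mathrm K(\varphi\to\mathrm K\varphi)\to\varphi$ has depth at most $j$ and belongs to $E_s$. By regularity, $T_s$ contains $\varphi$, $\mathrm K\varphi$ and $\varphi\to\mathrm K\varphi$. Suppose $\varphi\notin V^1_s$. By Claim 2 and (b), the sentence $\varphi\to\mathrm K\varphi$ belongs to $V^1_s$, and hence to $E_s$. Then $\mathrm K(\varphi\to\mathrm K\varphi)\in V^1_s$, and (b) gives $\varphi\in V^1_s$, a contradiction. So $\varphi\in E_s$. This proves Claim 3.

Since $T_\emptyset=T$ is $j$-regular for every $j$, Claims 2 and 3 show that the theories $V^i=V^i_\emptyset$ are complete and have the required properties. ∎

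### Proof of Lemma 11

Fix $S$, and carry out the preceding construction with $m=1$ and $S_1=S$. We show by induction on $|s|$ that $T_s=E_s=T$.

If $T_s=T$, then Claims 2 and 3 show that $V^1_s$ is a slash of $T$. By hypothesis it contains $T$, so $E_s=T$. Since $T$ is r.e., clause 2 of Lemma 22 gives $T_{sk}=T$ for every $k$.

Now let $\varphi\in T$, and choose $s$ with $|s|$ at least the depth of $\varphi$. Then $\varphi\in V^1_s$, which means that $\mathscr N_{T,S}\models\varphi$. As $T$ is deductively closed, $\mathscr N_{T,S}=\mathscr M_{T,S}$. ∎

### Proof of Theorem 20

Theorem 17 shows that (a) implies (b), and (b) clearly implies (c). Assume (c).

Treating free variables as constants, extend $[L^\forall]\cup\mathbf M$ to a maximal consistent set $\Delta$ of formulas in which every existential formula has a variable as witness. Put $\Theta=\{\varphi:\mathrm K\varphi\in\Delta\}$. This set contains every formula provable in $[L^\forall]$, and it is closed under modus ponens and necessitation.

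Let $W$ be the set of maximal propositionally consistent sets of formulas containing $\Theta$. Give $W$ the canonical accessibility relation, and let the admissible sets be those defined by formulas. This is a reflexive, transitive general frame for $L$. The point $\Delta$ belongs to $W$ and sees every point. A formula $\theta$ defines a nonempty set iff $\neg\mathrm K\neg\theta\in\Delta$.

Lemma 18 now gives the following property.

> $(\dagger)$ For nonempty admissible sets $Y_1,\dots,Y_n$, there are pairwise disjoint, upward closed admissible sets $U_1,\dots,U_n$ with $Y_i\cap U_i\ne\emptyset$ for each $i$.

Here $U_i$ is defined by $\mathrm{out}_i(e)$, for a witness $e$. It is upward closed by part 2 of Lemma 4.

We claim that, for every finite tree $(F,\le)$, there are pairwise disjoint nonempty admissible sets $X_v$, for $v\in F$, such that:

- a point of $X_v$ sees a point of $X_u$ iff $v\le u$;
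- every point of $W$ sees a point of $\bigcup_vX_v$.

For a one-point tree, take $W$. Otherwise let $F$ have root $r$ and immediate subtrees $F_1,\dots,F_n$, with roots $r_1,\dots,r_n$. By induction, choose sets $X^i_v$ for each $F_i$. Apply $(\dagger)$ to $X^1_{r_1},\dots,X^n_{r_n},W$, obtaining $U_1,\dots,U_{n+1}$.

For $v\in F_i$, put $X_v=X^i_v\cap U_i$. Since $U_i$ is upward closed and meets $X^i_{r_i}$, these sets are nonempty and see one another as required. Let $X_r$ consist of the points that see each of $X_{r_1},\dots,X_{r_n}$ and $U_{n+1}$. It contains $\Delta$ and is disjoint from $U_1,\dots,U_n$. This secures the first condition.

For the second condition, let $Z$ be the set of points that see none of $U_1,\dots,U_n$, and add $Z$ to $X_v$ for one leaf $v$. The set $Z$ is admissible and disjoint from the sets already chosen. Its points see only points of $Z$, and no point of $U_1\cup\dots\cup U_n$ sees a point of $Z$. So the first condition is preserved. A point outside $Z$ sees a point of some $U_i$ with $i\le n$, and hence a point of some $X_u$ with $u\in F_i$. This proves the claim.

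Since $L$ is a cofinal subframe logic, the restriction of $W$ to $\bigcup_vX_v$ is a frame for $L$. Sending each point of $X_v$ to $v$ is a p-morphism onto $F$ with admissible fibres. So every finite reflexive, transitive tree validates $L$. The logic of these trees is $\mathsf{Grz}$ [6], and therefore $L\subseteq\mathsf{Grz}$. ∎
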